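# Does enforcing fairness make recovery from subpopulation shift tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the best classifier for a target population is fair, fair risk minimization can recover it from biased training data. Existing results of this kind assume that classification error can be minimized exactly, which is NP-hard even for halfspaces and Gaussian subpopulations. We show that the fairness assumption also removes this obstacle. Consider arbitrarily many unknown log-concave subpopulations, and suppose the optimal halfspace has a small error $\eta$ on each. We give a polynomial-time algorithm with target error $\eta+\eta^2+O(\eta^3)+\epsilon$, which improves to $\eta+\epsilon$ for centrally symmetric subpopulations. We also show that the quadratic term is necessary: doing better than $\eta+(\frac12-o(1))\eta^2$ is NP-hard. The algorithm rests on a sharp, dimension-free inequality for centroids of sections of log-concave measures.

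## 1 Introduction

Training data often misstate the sizes of demographic groups. Maity, Mukherjee, Yurochkin and Sun [1] showed that a fairness constraint can undo this bias without knowledge of the true proportions. Their main assumption is that the best model in the target domain is itself fair.

Their theorem concerns the exact solution of a constrained risk minimization problem. For classification error, it gives no way to find that solution. The usual method [2] calls an oracle for weighted classification, which is an NP-hard problem. In practice, including the experiments of [1], logistic regression stands in for the oracle and the guarantee is lost. The same problem affects importance weighting, even when the correct weights are known.

We ask whether recovery is possible in polynomial time. We study halfspaces and log-concave subpopulations, a class that includes Gaussians with arbitrary means and covariances. We prove three results.

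1. If a hyperplane cuts off mass $b$ from a log-concave measure, the centroid of the section has halfspace depth at least $b(1-b)$. This is sharp for every $b$ (Theorem 4.1).
2. If the optimal halfspace is fair, its target error can be matched up to a second-order term in polynomial time. Under symmetry there is no such term. The algorithm uses no optimization oracle, and there may be infinitely many subpopulations (Theorem 4.4 and Corollary 4.5).
3. The second-order term is optimal up to a factor $2+o(1)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4.6).

The table gives the resulting picture for learners that output halfspaces. Here $\xi>0$ is any constant, and the first row follows from known results.

| Optimal halfspace | Subpopulations | Error in polynomial time | NP-hard to beat |
|---|---|---|---|
| average error $\le\xi$ | Gaussian | $1/2$ | $1/2-\xi$ |
| fair, error $\eta<1/2$ | symmetric log-concave | $\eta+\epsilon$ | |
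| fair, error $\eta<1/4$ | log-concave | $\eta+\eta^2+O(\eta^3)+\epsilon$ | $\eta+(\frac12-o(1))\eta^2$ as $\eta\to0$ |

Fairness constraints are usually regarded as an added computational burden. In this setting, they are what makes learning tractable.

## 2 Problem setup

An example has features $X\in\mathbb R^d$, a label $Y\in\{\pm1\}$, a sensitive attribute $A\in\mathcal A$ and a discriminative attribute $V\in\mathcal V$. The set $\mathcal V$ is finite and $\mathcal A$ is arbitrary. A *subpopulation* is a pair $c=(a,v)$.

Put $Z=YX$. We assume a subpopulation shift: the law $\mu_c$ of $Z$ given $(A,V)=c$ is the same under the training distribution $\widetilde P$ and the target distribution $P^*$.

The classifiers are halfspaces $x\mapsto\operatorname{sign}(\theta\cdot x)$, and a constant feature supplies an intercept. Counting ties as errors, the risk profile and the target error are
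$$R_c(\theta)=\mu_c\{z:\theta\cdot z\le0\},\qquad L^*(\theta)=\mathbb E^*\big[R_{A,V}(\theta)\big].$$

**Definition 2.1 (conditional risk parity [1]).** A halfspace $\theta$ is *fair* if $R_{a,v}(\theta)$ does not depend on $a$.

This is risk parity when $V$ is constant, and equalized odds when $V=Y$. By [1, Corollary 4.4], if the minimizers of $L^*$ are fair and $\widetilde P_V=P^*_V$, then exact fair risk minimization on $\widetilde P$ is optimal for $P^*$.

**Assumption 2.2.** Every $\mu_c$ is log-concave, that is, it has a log-concave density on the affine hull of its support. Point masses are allowed.

For equalized odds, this says that the features are log-concave within each group and class. The $\mu_c$ are unknown and need not resemble one another. In the *symmetric case*, each $\mu_c$ is also invariant under reflection through its own mean.

**Data.** The learner receives *batches*. A batch is formed by drawing $c=(a,v)\sim\widetilde P_{A,V}$ and revealing $v$ and $m$ independent draws from $\mu_c$. With $N<\infty$ subpopulations, ordinary i.i.d. data suffice. Draw one example and wait for $m-1$ more from its subpopulation, which takes at most $mN$ examples in expectation.

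**Running time.** We count arithmetic operations. As in linear programming, the count depends logarithmically on a conditioning parameter. We say that $\theta^*$ has *condition number at most* $\kappa\ge3$ if
$$\|\theta^*\|\;\mathbb E_{\mu_c}\|Z\|\le\kappa\;\mathbb E_{\mu_c}|\theta^*\cdot Z|\qquad\text{for all }c.$$
The learner is given $\kappa$, which may be exponentially large.

## 3 Obstacles to recovery without fairness constraints

Assumption 2.2 alone gives no computational advantage, because every distribution is a mixture of log-concave ones. The following is a direct consequence of a theorem of Guruswami and Raghavendra [3].

**Proposition 3.1.** Fix $\xi\in(0,1/4)$. Let $\widetilde P=P^*$ consist of finitely many explicitly given Gaussian subpopulations, with $V=Y$. It is NP-hard to distinguish these cases:

1. some halfspace with $\log\kappa=O(d\log d)$ has error at most $\xi$;
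2. every halfspace has error at least $1/2-\xi$.

If exponentially many subpopulations are allowed, the model contains distribution-free agnostic learning on the Boolean cube: make each labeled point its own subpopulation. That problem is hard even for learners that may output arbitrary classifiers, assuming that random XOR formulas are hard to strongly refute [4].

Even when the optimum is fair, logistic regression with the correct weights can miss it completely. The next example follows the idea of Long and Servedio [5].

**Example 3.2.** Let $G$ be standard normal, and choose $z>0$ with $\mathbb P(z+G\le0)=\eta$. Three groups have weights $\xi,\xi,1-2\xi$ and $Z=(z+G)x_a$, where
$$x_1=(M,0),\qquad x_2=(0,M),\qquad x_3=(1,-2).$$
The halfspace $(3,1)$ has the smallest possible error, $\eta$, on every group.

The function $\Phi(y)=\mathbb E\log(1+e^{-(z+G)y})$ is strictly convex and coercive, with minimizer $y^*>0$. In the variable $w=M\theta$, the logistic risk is
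$$\xi\Phi(w_1)+\xi\Phi(w_2)+(1-2\xi)\,\Phi\big((w_1-2w_2)/M\big).$$
Its minimizer tends to $(y^*,y^*)$ as $M\to\infty$. So for large $M$, logistic regression on the target distribution itself has error $1-\eta$ on the third group.

## 4 Computational benefits and limits of conditional risk parity

### 4.1 Subpopulation error constraints are nearly convex

The *depth* of a point $p$ is the infimum of the probabilities of closed halfspaces containing $p$. Deep points give linear information about good classifiers: if $R_c(\theta^*)\le\eta$ and $p$ has $\mu_c$-depth greater than $\eta$, then $\theta^*\cdot p>0$. To rule out a candidate $\theta$, we therefore look for a deep point that $\theta$ misclassifies. The following theorem says where to find one.

**Theorem 4.1.** Let $Z$ be log-concave in $\mathbb R^d$, and suppose $b=\mathbb P(\theta\cdot Z\le s)\in(0,1)$. Then $\mathbb E[Z\mid\theta\cdot Z=s]$ has depth at least $b(1-b)$. For every $b$, equality holds for a uniform distribution on a triangle.

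The depth of this point is at most $b$, so the loss is of second order, whatever the dimension.

To treat the general and symmetric cases together, define
$$\omega(b)=\begin{cases}b(1-b)&\text{in general,}\\ \min\{b,1-b\}&\text{in the symmetric case.}\end{cases}$$
Let $\psi(\eta)$ be the least $b$ with $\omega(b)\ge\eta$, or $1$ if there is none. In the symmetric case, $\psi(\eta)=\eta$ for $\eta\le1/2$. In general, for $\eta\le1/4$,
$$\psi(\eta)=\frac{1-\sqrt{1-4\eta}}2=\eta+\eta^2+O(\eta^3),\qquad\psi(\eta)\le\eta+4\eta^2.$$

With samples, we must work with slabs rather than sections.

**Lemma 4.2.** Let $(S,U)$ be log-concave in $\mathbb R^2$, where $S$ is nonconstant with distribution function $F$. For $0<b_1<b_2<1$, put $x=\mathbb E[U\mid b_1<F(S)<b_2]$. Then
$$\mathbb P(U\le x)\ge\min\{\omega(b_1),\omega(b_2)\}.$$

**Corollary 4.3.** Let $\eta<\omega(1/2)$. If $R_c(\theta_i)\le\eta$ for all $i$, then every convex combination $\theta$ of the $\theta_i$ has $R_c(\theta)\le\psi(\eta)$.

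### 4.2 When does enforcing fairness give efficient recovery?

Corollary 4.3 suggests that a *prescribed* risk profile is easy to attain, although the average of the profile is hard to minimize. Fairness tells us which profiles to try, since a fair profile has only $|\mathcal V|$ free coordinates.

Fix $\epsilon\in(0,1)$, put $\tau=1/(2\lceil5/\epsilon\rceil)$, and let the batch size $m$ be a multiple of $1/\tau$.

**Test of $\theta$ at level $b\in\{0,\tau,\dots,\frac12\}$.** Sort a batch by increasing $\theta\cdot Z_i$, breaking ties at random. Let $j=(b+\tau)m$ and $j'=(b+4\tau)m$. If the $j'$-th value is positive, the batch *passes*. Otherwise, return the average $\hat p$ of the $Z_i$ whose ranks lie strictly between $j$ and $j'$.

**Algorithm.** For each $(b_v)\in\{0,\tau,\dots,\frac12,1\}^{\mathcal V}$, put $\bar R_v=\min\{1,b_v+5\tau\}$. Start an ellipsoid at the unit ball and repeat the following at most $T$ times.

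1. Let $\theta$ be the center of the ellipsoid. Draw $J$ fresh batches, and test each at the level $b_v$ of its discriminative attribute. Batches with $b_v=1$ pass automatically.
2. If all pass, add $(\theta,\bar R)$ to a list $\mathcal L$ and move to the next grid point.
3. Otherwise, take one returned $\hat p$. If $\hat p=0$, move to the next grid point. If not, replace the ellipsoid by the smallest one containing its intersection with $\{\theta':\hat p\cdot\theta'\ge\hat p\cdot\theta\}$.

The values of $m$, $J$ and $T$ are given in Appendix A.3.

**Theorem 4.4.** Let $\epsilon,\alpha,\delta\in(0,1)$. Assume that

1. the subpopulations are log-concave;
2. some $\theta^*$ with condition number at most $\kappa$ has $R_{a,v}(\theta^*)\le\eta_v$ for all $a,v$, where the $\eta_v$ are unknown.

Then, with probability at least $1-\delta$:

- every $(\theta,\bar R)\in\mathcal L$ satisfies $\widetilde P\{R_{A,V}(\theta)>\bar R_V\}\le\alpha$;
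- some $(\theta,\bar R)\in\mathcal L$ satisfies $\bar R_v\le\psi(\eta_v+\epsilon)+\epsilon$ for all $v$.

The numbers of examples and operations are at most
$$(12/\epsilon)^{|\mathcal V|}\operatorname{poly}\big(d,|\mathcal V|,1/\epsilon,1/\alpha,\log\kappa,\log(1/\delta)\big).$$
The batch size is
$$m=O\Big(\epsilon^{-3}\log^2\tfrac2\epsilon\,\Big[|\mathcal V|\log\tfrac2\epsilon+\log\tfrac{d\log\kappa}{\alpha\delta}\Big]\Big).$$

For risk parity and equalized odds, $|\mathcal V|\le2$ and the running time is polynomial. It does not depend on $|\mathcal A|$. The batch size is logarithmic in $d$, so a batch may be far too small to estimate even the mean of its subpopulation.

Given a distribution $\pi$ on $\mathcal V$, let $(\hat\theta,\hat R)$ minimize $\langle\pi,\bar R\rangle$ over $\mathcal L$.

**Corollary 4.5.** Suppose either that $P^*_{A,V}\le(\epsilon/\alpha)\widetilde P_{A,V}$, or that every subpopulation has training probability greater than $\alpha$. On the event of Theorem 4.4,
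$$L^*(\hat\theta)\le\sum_vP^*_V(v)\,\psi(\eta_v+\epsilon)+2\epsilon+\|\pi-P^*_V\|_1.\tag{1}$$
In particular, let $\theta^*$ be a fair minimizer of $L^*$, with $R_{a,v}(\theta^*)=\eta_v\le\omega(1/2)-\epsilon$. If $\pi=P^*_V$, then
$$L^*(\hat\theta)\le\min_\theta L^*(\theta)+\begin{cases}3\epsilon&\text{in the symmetric case,}\\ 5\epsilon+4\sum_vP^*_V(v)\,\eta_v^2&\text{in general.}\end{cases}$$
In the symmetric case, $\hat\theta$ is then also nearly fair: $\mathbb E^*|R_{A,V}(\hat\theta)-\hat R_V|\le4\epsilon$.

Under the recovery condition $\widetilde P_V=P^*_V$ of [1], we can estimate $\pi$ from the training data, so no target data are needed. If the marginal of $V$ also shifts, the same list still contains a good classifier. Selecting it requires only the target proportions of $V$.

The dependence on $|\mathcal V|$ cannot be made polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, $V=(A,Y)$ makes every classifier fair, and (1) would then decide the problem of Proposition 3.1.

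### 4.3 Exact recovery is intractable without symmetry

The quadratic term is inherent in the problem. It persists when there is no shift and every optimal halfspace is exactly fair.

**Theorem 4.6.** For every $\xi\in(0,1/2)$ there is $t_0>0$ with the following property. Fix a rational $t\in(0,t_0)$ and put $\eta=te^{-t}$. Consider finitely many equally weighted log-concave subpopulations, each given as a rational affine image of independent exponential variables, with $R_c(\theta)\ge\eta$ for all $c$ and $\theta$. It is NP-hard to distinguish these cases:

1. some $\theta^*$, with $\log\kappa$ polynomial in the input size, has $R_c(\theta^*)=\eta$ for all $c$;
2. every $\theta$ has average error at least $\eta+(\frac12-\xi)\eta^2$.

The bound in the second case also holds for randomized mixtures of halfspaces. The subpopulations can be sampled efficiently, and the error of a classifier can be estimated from samples. So a polynomial-time learner that outputs such a mixture and beats this bound by a constant would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

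### 4.4 Related work

Blum and Stangl [6], Maity et al. [1], and Sharma and Deshpande [7] give conditions under which the best fair classifier on biased data is optimal on unbiased data. These results concern exact optimizers. General algorithms for parity constraints [2] and for upper bounds on group losses [8] assume a learning oracle. Woodworth et al. [9] show that equalized odds can make learning hard even for a convex loss.

The closest technical work concerns chance constraints. For Gaussians, an error bound below $1/2$ is a second-order cone constraint, as exploited in the minimax probability machine [10]. Lagoa, Li and Sznaier [11] proved convexity for symmetric log-concave laws, building on the floating body theorem of Meyer and Reisner [12]; see also Bobkov [13]. Our symmetric case combines this known convexity with a sample-based separation oracle and a search over fair profiles.

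Without symmetry, convexity fails. The conditional value-at-risk relaxation [14], together with Grünbaum's inequality, gives error $e\eta$. Theorem 4.1 replaces the factor $e$ by $1+O(\eta)$, and Theorem 4.6 shows that this is the right order. To our knowledge, both theorems are new. The role of section centroids in floating bodies goes back to Dupin; see [15]. Our proof of Theorem 4.1 uses the convex bodies of Ball [16]. The linear encoding and decoding of Label Cover in Theorem 4.6 are taken from [17, 18], and the exponential construction is ours.

Under a single log-concave feature distribution with arbitrary labels, constant-factor approximations are known [19, 20]. Additive error $\epsilon$ in time $\operatorname{poly}(d,1/\epsilon)$ is impossible even for a Gaussian, under lattice assumptions [21]. Our assumptions are incomparable with these, but we borrow the idea of looking near the decision boundary from [19]. The $\eta+\epsilon$ guarantee under Massart noise [22] is similar in spirit. It assumes a noise bound at every point, whereas we assume one on every subpopulation.

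## 5 Summary and discussion

For halfspaces and log-concave subpopulations, the assumption that lets fairness constraints undo a subpopulation shift also makes recovery computationally feasible. It lowers the attainable error from the trivial $1/2$ to the optimum in the symmetric case. In general it lowers it to the optimum plus a second-order term, which cannot be removed.

We have not determined the coefficient of $\eta^2$, which lies between $1/2$ and $1$. Our algorithm also needs examples grouped by subpopulation, and its guarantee is trivial for values of $V$ whose error level exceeds $\omega(1/2)$. It remains open whether similar guarantees hold when the groups are hidden, and whether classifiers other than halfspaces can avoid the second-order term.

## A Supplementary proofs

Affine images and products of log-concave laws are log-concave. We also use three published facts.

**Fact A** [23, Section 5]. Let $U$ be a real log-concave variable with standard deviation $\sigma$. Then $\mathbb P(U\le\mathbb EU)\ge1/e$, and $\mathbb P(|U-\mathbb EU|>y\sigma)\le e^{1-y}$ for $y\ge0$. If $\sigma>0$, the density of $U$ is at most $1/\sigma$.

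**Fact B** ([16]; [24, Theorem 2.5.5]). Let $f$ be a log-concave density on $\mathbb R^2$ with $f(0)>0$, not necessarily even. The star body with radial function $\varrho(w)=\big(2\int_0^\infty rf(rw)\,dr\big)^{1/2}$ is convex.

**Fact C** [12, 13]. If $W$ has an even log-concave density and $0<b\le1/2$, then the $b$-quantile of $\theta\cdot W$ is a concave function of $\theta$.

### A.1 Proof of Proposition 3.1

By [3], given labeled points of $\{\pm1\}^{d-1}$, it is NP-hard to distinguish whether some affine halfspace errs on at most a $\xi/2$ fraction or all err on at least a $1/2-\xi$ fraction. Replace each $(x,y)$ by a subpopulation with label $y$ and $X=(x+2^{-d^2}G,1)$, where $G$ is standard Gaussian.

Every halfspace on the cube has a representation with integer weights of size $2^{O(d\log d)}$ and no ties. In the first case, this gives $\log\kappa=O(d\log d)$ and error at most $\xi$ for large $d$. In the second case, condition on $G$. A halfspace in $X$ is then an affine halfspace in $x$, so its error is at least $1/2-\xi$. ∎

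### A.2 Proofs for Section 4.1

**Proof of Theorem 4.1.** Let $p$ be the centroid of the section and fix any $\theta'$. Put $S=\theta\cdot Z-s$ and $U=\theta'\cdot(Z-p)$. We must show that $\eta:=\mathbb P(U\le0)\ge b(1-b)$.

If $(S,U)$ is supported on a line, then $U$ is a multiple of $S$, and $\eta\in\{b,1-b,1\}$. Otherwise $(S,U)$ has a log-concave density $f$. The origin is interior to its support, and $\int uf(0,u)\,du=0$.

*Reduction to a planar body.* Let $K$ be the convex body of Fact B. By polar coordinates, the probability of any cone with vertex $0$ equals the area of its intersection with $K$. Hence $K$ has area $1$, of which $b$ lies left of the vertical axis and $\eta$ lies below the horizontal axis.

The centroid condition gives $\varrho(e_2)=\varrho(-e_2)=:h$. So the axes meet $\partial K$ at
$$Q_+=(0,h),\qquad Q_-=(0,-h),\qquad(-a_1,0),\qquad(a_2,0),$$
for some $a_1,a_2>0$. The last three points span a triangle $\Delta\subseteq K$ of area $\eta_0=h(a_1+a_2)/2$.

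Let $\Gamma$ be the cone with vertex $Q_-$ generated by $w_1=(-a_1,h)$ and $w_2=(a_2,h)$. The segment from $Q_-$ to any point of $K$ above the horizontal axis crosses that axis inside $K$. So every such point lies in $\Gamma$. The part of $\Gamma$ below the axis is $\Delta$. Therefore $K\setminus\Gamma$ has area $\eta-\eta_0$.

*The part inside the cone.* Let $m_1,m_2>0$ be the areas of $K\cap\Gamma$ to the left and right of the vertical axis. Since $0$ is interior to $K$, a supporting line at $Q_+$ gives a linear functional $\ell$ with $\ell(Q_+-Q_-)=1$ and $\ell(z-Q_-)\le1$ on $K$. Put $\lambda_i=\ell(w_i)$. From $Q_+-Q_-=2(a_2w_1+a_1w_2)/(a_1+a_2)$ we get
$$a_2\lambda_1+a_1\lambda_2=(a_1+a_2)/2.$$

If $\lambda_i>0$, the $i$-th part of $K\cap\Gamma$ lies in the triangle with vertices $Q_-$, $Q_+$ and $Q_-+w_i/\lambda_i$, whose area is $ha_i/\lambda_i$. Thus $1/m_i\ge\lambda_i/(ha_i)$, and this also holds trivially if $\lambda_i\le0$. Adding the two bounds,
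$$\frac1{m_1}+\frac1{m_2}\ge\frac{a_1+a_2}{2ha_1a_2}\ge\frac2{h(a_1+a_2)}=\frac1{\eta_0}.$$
That is, $H(m_1,m_2)\le\eta_0$, where $H(x,y)=xy/(x+y)$.

*The remainder.* Both partial derivatives of $H$ lie in $[0,1]$. The differences $b-m_1$ and $(1-b)-m_2$ are nonnegative and sum to $\eta-\eta_0$. Hence
$$b(1-b)=H(b,1-b)\le\eta_0+(\eta-\eta_0)=\eta.$$

*Sharpness.* Take the triangle with vertices $(0,-1)$, $(-b,1)$ and $(1-b,1)$. The vertical axis cuts off a fraction $b$, and the section has centroid $0$. The line through the points $\pm(b(1-b),2b-1)$ meets the two edges from $(0,-1)$ at fractions $b$ and $1-b$ of their lengths. It therefore cuts off a fraction $b(1-b)$. ∎

**Proof of Lemma 4.2.** The number $x$ is an average of $\mathbb E[U\mid S=s]$ over the slab, so $\mathbb E[U\mid S=s]\le x$ for some $s$ in the slab. The general case now follows from Theorem 4.1 and the concavity of $\omega$. If $(S,U)$ is supported on a line, the same argument gives the bound with $\min\{b,1-b\}$.

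It remains to treat $W=(S,U)$ with a symmetric density, which we translate to be even. First let $b_2\le1/2$. Write $q_b(\theta)$ for the $b$-quantile of $\theta\cdot W$, and put
$$M_b(\theta)=\int_0^bq_{b'}(\theta)\,db'=\min\big\{\theta\cdot\mathbb E[\phi W]:0\le\phi\le1,\ \mathbb E\phi=b\big\}.$$
At $\theta=e_1$, the minimizer $\phi=\mathbf 1\{F(S)\le b\}$ is almost surely unique. The minimum of a linear function over a compact convex set is differentiable wherever the minimizer is unique. So $\nabla M_b(e_1)=\mathbb E[\phi W]$.

By Fact C, $M=M_{b_2}-M_{b_1}=\int_{b_1}^{b_2}q_b\,db$ is concave. It is also positively homogeneous, so
$$(b_2-b_1)\,x=\nabla M(e_1)\cdot e_2\ge M(e_2)\ge(b_2-b_1)\,q_{b_1}(e_2).$$
Thus $\mathbb P(U\le x)\ge b_1$.

If $b_1\ge1/2$, replace $S$ by $-S$. If $b_1<1/2<b_2$, split the slab at the median, and use that $x$ is at least the smaller of the two conditional means. ∎

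When we apply Lemma 4.2 to a candidate $\theta$, we take $S=\theta\cdot Z$ if this is nonconstant. Otherwise we take $S$ uniform on $[0,1]$ and independent of $Z$. Either way, $(S,\theta'\cdot Z)$ is log-concave for every $\theta'$, and it is symmetric if $Z$ is. Sorting by $S$ is exactly the sorting performed by the test.

**Proof of Corollary 4.3.** Suppose $R_c(\theta)>\psi(\eta)$, and choose $\psi(\eta)<b_1<b_2<\min\{R_c(\theta),1/2\}$. Then $p=\mathbb E[Z\mid b_1<F(S)<b_2]$ satisfies $\theta\cdot p\le0$. By Lemma 4.2, $p$ has depth greater than $\eta$. So $\theta_i\cdot p>0$ for all $i$, a contradiction. ∎

### A.3 Proofs for Section 4.2

For $\rho\in(0,1/2)$, let $m$ be the least multiple of $1/\tau$ exceeding $C\tau^{-3}\log^2(1/\tau)\log(1/\rho)$, where $C$ is a large absolute constant. Put $r=\tau^2\rho/(6m\kappa)$.

**Lemma A.1.** Fix $\theta$, a subpopulation $c$ and a level $b$. With probability at least $1-\rho$, the test satisfies the following.

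1. If the batch passes, then $R_c(\theta)\le b+5\tau$.
2. If it returns $\hat p$ and $R_c(\theta^*)\le\omega(b)-7\tau$, then
$$\hat p\ne0,\qquad\theta\cdot\hat p\le0,\qquad\theta^*\cdot\hat p\ge r\|\theta^*\|\|\hat p\|.$$

*Proof.* Let $b_1=F(S_{(j)})$ and $b_2=F(S_{(j')})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $2e^{-2m\tau^2}\le\rho/3$,
$$b\le b_1,\qquad b_1+\tau\le b_2\le b+5\tau.\tag{2}$$
If the batch passes, then $R_c(\theta)\le b_2$, which proves the first claim. If it returns $\hat p$, every averaged example has $\theta\cdot Z_i\le0$, so $\theta\cdot\hat p\le0$.

Condition on values of $b_1,b_2$ that satisfy (2). The $3\tau m-1$ examples with ranks between $j$ and $j'$, taken in random order, are i.i.d. from $\mu_c$ conditioned on the slab $\{b_1<F(S)<b_2\}$. Let $U=\theta^*\cdot Z$, let $\sigma$ be its standard deviation under $\mu_c$, and let $x$ be its mean on the slab.

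Since $\omega$ is $1$-Lipschitz, Lemma 4.2 gives
$$\mathbb P(U\le x)\ge\omega(b)-5\tau\ge\mathbb P(U\le0)+2\tau.$$
Hence $x>0$, and $x\ge2\tau\sigma$ by the density bound of Fact A.

The slab has probability at least $\tau$. So on the slab, $|U-\mathbb EU|$ exceeds $y\sigma$ with probability at most $e^{1-y}/\tau$, and its subexponential norm is $O(\sigma\log(1/\tau))$. By Bernstein's inequality and the choice of $m$, we have $|\theta^*\cdot\hat p-x|\le\tau\sigma$ except with probability $\rho/3$. Then $\theta^*\cdot\hat p\ge x/2>0$.

By Cauchy–Schwarz, $|x-\mathbb EU|\le\sigma/\sqrt\tau$. Using $\sigma\le x/(2\tau)$ and $\tau\le1/10$,
$$\mathbb E|U|\le x+\sigma/\sqrt\tau+\sigma\le x/\tau^2.$$

Finally, Markov's inequality, applied without conditioning, gives $\|\hat p\|\le\sum_i\|Z_i\|\le3m\,\mathbb E\|Z\|/\rho$ except with probability $\rho/3$. Combining these bounds,
$$\|\theta^*\|\|\hat p\|\le\frac{3m\kappa}\rho\,\mathbb E|U|\le\frac{6m\kappa}{\rho\tau^2}\,\theta^*\cdot\hat p.\qquad∎$$

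**Proof of Theorem 4.4.** Set
$$J=\lceil\alpha^{-1}\log(1/\rho)\rceil,\qquad T=\lceil2d(d+1)\log(2/r)\rceil+1.$$
There are at most $\tau^{-|\mathcal V|}\le(12/\epsilon)^{|\mathcal V|}$ grid points. Choose $\rho$ so that $\tau^{-|\mathcal V|}T(J+1)\rho\le\delta$. Since $T$ and $J$ grow logarithmically in $1/\rho$, this is possible with
$$\log\tfrac1\rho=O\Big(|\mathcal V|\log\tfrac2\epsilon+\log\tfrac{d\log\kappa}{\alpha\delta}\Big).$$
Each round uses $Jm$ examples and $O(Jm(d+\log m)+d^2)$ operations. This gives the stated resource bounds.

The batches of a round are independent of its center $\theta$. If $\widetilde P\{R_{A,V}(\theta)>\bar R_V\}>\alpha$, then one of the $J$ batches comes from such a subpopulation, except with probability $(1-\alpha)^J\le\rho$. By a union bound, with probability at least $1-\delta$ this holds in every round and the conclusions of Lemma A.1 hold for every test. We work on this event.

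A subpopulation with $R_{a,v}(\theta)>\bar R_v$ has $\bar R_v<1$. Its batch is therefore tested, and it does not pass by Lemma A.1. This proves the first conclusion.

For the second, take $b_v$ to be the least grid value that is at least $\psi(\eta_v+7\tau)$. Then
$$\bar R_v\le\psi(\eta_v+7\tau)+6\tau\le\psi(\eta_v+\epsilon)+\epsilon,$$
and either $b_v=1$ or $\omega(b_v)\ge\eta_v+7\tau$. So every vector returned at this grid point satisfies part 2 of Lemma A.1.

Suppose this grid point adds nothing to $\mathcal L$. Then $T$ cuts are made. Let $\mathcal B$ be the ball of radius $r/2$ about $\theta^*/(2\|\theta^*\|)$, which lies in the unit ball. For every returned $\hat p$ and every $\theta'\in\mathcal B$,
$$\hat p\cdot\theta'\ge0\ge\hat p\cdot\theta.$$
So every ellipsoid contains $\mathcal B$. Each cut multiplies the volume by at most $e^{-1/(2(d+1))}$. Hence $(r/2)^d\le e^{-T/(2(d+1))}$, which contradicts the choice of $T$. ∎

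**Proof of Corollary 4.5.** Under either hypothesis, $P^*\{R_{A,V}(\hat\theta)>\hat R_V\}\le\epsilon$. Hence $L^*(\hat\theta)\le\langle P^*_V,\hat R\rangle+\epsilon$.

Let $\bar R$ be the vector in the second conclusion of Theorem 4.4. Since $\langle\pi,\hat R-\bar R\rangle\le0$ and both vectors lie in $[0,1]^{\mathcal V}$,
$$\langle P^*_V,\hat R-\bar R\rangle\le\|P^*_V-\pi\|_1.$$
This proves (1).

If $\theta^*$ is a fair minimizer, then $\min L^*=\sum_vP^*_V(v)\eta_v$. In the symmetric case, $\psi(\eta_v+\epsilon)=\eta_v+\epsilon$. In general, $\psi(\eta_v+\epsilon)\le\eta_v+4\eta_v^2+3\epsilon$. This gives the two bounds.

Finally, in the symmetric case $\langle P^*_V,\hat R\rangle\le\min L^*+2\epsilon\le L^*(\hat\theta)+2\epsilon$. Therefore
$$\mathbb E^*|R_{A,V}(\hat\theta)-\hat R_V|=\mathbb E^*[\hat R_V-R_{A,V}(\hat\theta)]+2\,\mathbb E^*(R_{A,V}(\hat\theta)-\hat R_V)_+\le4\epsilon.\qquad∎$$

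## B Hardness of exact recovery

Let $E_0,\dots,E_n$ be independent standard exponentials. For $t\in(0,1)$, put $s=t/(1-t)$ and $\eta=te^{-t}$, and define
$$U_i=E_0-t-s(E_i-1),\qquad\varphi(y)=\mathbb P\Big(\sum_{i=1}^ny_iU_i\le0\Big).$$
The next lemma shows that coordinate vectors minimize $\varphi$, while vectors without a large coordinate pay a quadratic penalty.

**Lemma B.1.** Fix $\xi\in(0,1/2)$. For all sufficiently small $t$ there are $\Lambda,\nu>0$, independent of $n$, such that:

1. $\varphi(e_i)=\eta$ for every $i$;
2. $\varphi(y)\ge\eta$ for every $y$, and $\varphi(y)\ge1/e$ if $\sum_iy_i\le0$;
3. if $\sum_iy_i=1$, and $\|y\|_2>\Lambda$ or $\|y\|_\infty<\nu$, then $\varphi(y)\ge\eta+(1-\xi)\eta^2/2$.

*Proof. Part 1.* Since $1-t/s=t$,
$$\varphi(e_i)=\mathbb P(E_i\ge t+E_0/s)=e^{-t}\frac s{1+s}=te^{-t}.$$

*Part 2.* The variable $\sum_iy_iU_i$ has mean $(1-t)\sum_iy_i$. If this is nonpositive, Fact A gives $\varphi(y)\ge1/e\ge\eta$. Otherwise rescale so that $\sum_iy_i=1$, and put $W=t+s\sum_iy_i(E_i-1)$. The survival function $\bar F$ of $W$ is continuous and log-concave, and
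$$\varphi(y)=\mathbb P(W\ge E_0)=\int_0^\infty e^{-x}\bar F(x)\,dx.$$

Let $q=\bar F(0)>0$, $\lambda=\mathbb EW_+/q$ and $\bar G(x)=qe^{-x/\lambda}$. The function $\log(\bar F/\bar G)$ is concave and vanishes at $0$, and $\int_0^\infty(\bar F-\bar G)=0$. Hence there is $x_0\in(0,\infty]$ such that $\bar F\ge\bar G$ on $[0,x_0)$ and $\bar F\le\bar G$ on the rest of the real line.

It follows that $\int_0^\infty(e^{-x}-e^{-x_0})(\bar F-\bar G)\,dx\ge0$, so $\varphi(y)\ge q\lambda/(1+\lambda)$. It also follows that
$$t=\mathbb EW\le q\lambda-\int_{\lambda\log q}^0\big(1-\bar G(x)\big)\,dx=\lambda(1+\log q),$$
so $q\ge e^{t/\lambda-1}$. With $z=t(1+\lambda)/\lambda$, these two bounds give
$$\varphi(y)\ge te^{-t}\,e^{z-1}/z\ge\eta.$$

*Part 3.* Take $\Lambda=10/s$. If $\|y\|_2>\Lambda$, then $\sum_iy_iU_i$ has mean at most $1$ and standard deviation at least $10$. By Fact A, $\varphi(y)\ge1/e-1/10>1/4$, which suffices for small $t$.

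For the other case, write $\varphi(y)=\mathbb Eg(W)$, where $g(x)=(1-e^{-x})_+$ is $1$-Lipschitz. We use the $L^1$ Berry–Esseen bound [25]: a sum of independent centered variables $\chi_i$ is within Wasserstein distance $O(\sum\mathbb E|\chi_i|^3/\sum\mathbb E\chi_i^2)$ of the normal law with the same variance. With $\sigma=s\|y\|_2$ and $G$ standard normal, this gives
$$\varphi(y)\ge\mathbb Eg(t+\sigma G)-O(s\|y\|_\infty).$$
Choose $\nu$ so that the last term is at most $\xi t^2/8$ when $\|y\|_\infty<\nu$.

Put $a=\sqrt{\xi/2}$. We claim that for small $t$ and every $\sigma\ge0$,
$$\mathbb Eg(t+\sigma G)\ge t-(1+a^2)t^2/2.$$

- If $\sigma\le at$, use $g(x)\ge1-e^{-x}$. The expectation is at least $1-e^{-(t-\sigma^2/2)}\ge t-\sigma^2/2-t^2/2$.
- If $at<\sigma\le4t$, use $g(x)\ge x_+-x^2/2$. The expectation is at least $t\,\mathbb E(1+aG)_+-17t^2/2$. This exceeds $t$ for small $t$, since $\mathbb E(1+aG)_+>1$.
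- If $\sigma>4t$, then $g(t+\sigma G)\ge g(4tG)$. The expectation is at least $4t/\sqrt{2\pi}-8t^2$, which exceeds $t$ for small $t$.

Now $\eta\le t-t^2+t^3/2$ and $\eta\le t$. So for $t\le\xi/4$,
$$\varphi(y)-\eta\ge t^2\Big(\frac12-\frac\xi4-\frac\xi8-\frac t2\Big)\ge\frac{1-\xi}2\,\eta^2.\qquad∎$$

A *Smooth Label Cover* instance consists of a connected regular graph and, for each edge $e$ and each endpoint $w$, a map $\pi_{ew}:[n]\to[k]$. A labeling of the vertices by $[n]$ *satisfies* an edge if the labels of its endpoints have the same image.

**Fact D** ([17], as stated in [18, Theorem 2.1]). For all $\zeta,\gamma>0$ there are integers $n,k$, and an integer $D$ depending only on $\zeta$, for which the following is NP-hard: distinguish instances where some labeling satisfies every edge from instances where every labeling satisfies less than a $\zeta$ fraction. This holds for instances in which

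- every preimage $\pi_{ew}^{-1}(j)$ has at most $D$ elements;
- for every vertex $w$ and labels $i\ne i'$, at most a $\gamma$ fraction of the edges at $w$ have $\pi_{ew}(i)=\pi_{ew}(i')$;
- any $f$ fraction of the vertices induces at least an $f^2/2$ fraction of the edges.

**Proof of Theorem 4.6.** Take $\Lambda,\nu$ from Lemma B.1, and choose in order
$$\zeta=\frac{\xi^2\nu^4}{64\Lambda^4},\qquad D=D(\zeta),\qquad N_0=\frac{16D^2\Lambda^2}{\nu^2},\qquad\gamma=\frac{\xi^2}{4N_0^2}.$$

Given an instance from Fact D, let $\Theta$ be the space of families $y=(y_w)$, with one vector $y_w\in\mathbb R^n$ per vertex, such that
$$\sum_{i\in\pi_{ew}^{-1}(j)}y_w(i)=\sum_{i\in\pi_{ew'}^{-1}(j)}y_{w'}(i)\qquad\text{for every edge }e=ww'\text{ and every }j.\tag{3}$$
Identify $\Theta$ with $\mathbb R^d$ through a rational basis, computed by Gaussian elimination. If $\Theta=\{0\}$, use a single identically zero feature.

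Create one subpopulation for each vertex $w$. Its vector $Z$ represents the random linear functional $y\mapsto\sum_iy_w(i)U_i$ in this basis. Let $Y$ be an independent uniform sign, $X=YZ$, and $V$ constant. Each $Z$ is a rational affine image of $(E_0,\dots,E_n)$, and $R_w(y)=\varphi(y_w)\ge\eta$.

*Completeness.* Suppose a labeling satisfies every edge, and let $y_w$ be the coordinate vector of the label of $w$. Then (3) holds and every risk equals $\eta$. The coordinates $\theta^*$ of this family have polynomial bit length, as do the coefficients of each $Z$. Since $\mathbb E|\theta^*\cdot Z|\ge1-t$, $\log\kappa$ is polynomial.

*Soundness.* Suppose $y\in\Theta$ has average error below $\eta+(\frac12-\xi)\eta^2$, which is less than $1/e$ for small $t$. By (3) and connectedness, all $y_w$ have the same coordinate sum. This sum is positive by Lemma B.1, so we rescale it to $1$.

Call $w$ *concentrated* if $\|y_w\|_2\le\Lambda$ and $\|y_w\|_\infty\ge\nu$, and let $f$ be the fraction of such vertices. Lemma B.1 gives $(1-f)(1-\xi)<1-2\xi$, so $f>\xi$. At least a $\xi^2/2$ fraction of the edges therefore join concentrated vertices.

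For concentrated $w$, define
$$I_w=\{i:|y_w(i)|\ge\nu/(4D)\},\qquad I'_w=\{i:|y_w(i)|\ge\nu/2\}.$$
Then $|I_w|\le N_0$ and $1\le|I'_w|\le4\Lambda^2/\nu^2$. The map $\pi_{ew}$ fails to be injective on $I_w$ for at most a $\gamma N_0^2/2$ fraction of the edges at $w$. Summed over $w$, such failures affect at most a $\gamma N_0^2=\xi^2/4$ fraction of all edges. So at least a $\xi^2/4$ fraction of the edges join concentrated vertices and have both maps injective on these sets.

Let $e=ww'$ be such an edge. Choose $i$ with $|y_w(i)|\ge\nu$ and put $j=\pi_{ew}(i)$. The other labels in $\pi_{ew}^{-1}(j)$ lie outside $I_w$, so the left side of (3) has magnitude at least $3\nu/4$. On the right side, labels outside $I_{w'}$ contribute at most $\nu/4$, and at most one label lies in $I_{w'}$. Hence some $i'\in I'_{w'}$ has $\pi_{ew'}(i')=j$.

Now label each concentrated $w$ independently and uniformly from $I'_w$, and label the other vertices arbitrarily. Each edge just considered is satisfied with probability at least $\nu^4/(16\Lambda^4)$. So some labeling satisfies at least a $\zeta$ fraction of all edges.

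Thus, if every labeling satisfies less than a $\zeta$ fraction, every halfspace has average error at least $\eta+(\frac12-\xi)\eta^2$. ∎
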